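# Controller Order in Data-Driven Stabilization of Linear MIMO Systems with Continuous Dependence on the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many states an output-feedback controller needs if its matrices must depend continuously on the data used to design it. We consider all minimal continuous-time linear plants of known order $n$ with $m$ inputs and $p$ outputs, and noise-free, sufficiently exciting input–output data. Without continuity, $n$ states suffice. Starting from Kreisselmeier's adaptive filter, we give a continuous design with $n\min(m,p)$ states that attains the optimal linear-quadratic-Gaussian (LQG) cost. We then prove that any continuous stabilizing design with fewer states has unbounded cost on a set of plants whose optimal costs are bounded. A continuous design needs at least $\lfloor n/2\rfloor\min(m,p)$ states to retain a fixed fraction of the optimal robustness margin, and at least $(\lfloor\sqrt n\rfloor-1)\min(m,p)$ states merely to stabilize. The last two bounds follow from an extension of parity interlacing to families of plants.

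## I. Introduction

A data-driven design is a map from recorded trajectories to controller matrices. For continuous-time input–output data, such maps can be built from filters that observe a non-minimal realization of the plant [1]. Gao et al. [2] cover all minimal multi-input multi-output (MIMO) plants by means of Kreisselmeier's filter [3]. Their controller has $n^2(m+p)$ states, and they propose smaller filters and model reduction as future work.

The same filter has since been used for optimal control [4], and the number of independent filtered signals was determined in [5], [6]. In [7], the filter is reduced to $n(m+1)$ states, using a random gain that works with probability one for a given plant.

These orders all exceed the $n$ states of a model-based controller. In return, a filter gives the controller coordinates that are chosen before the data are seen. This matters when a running controller is retuned, when gains are interpolated, or when the design map is learned, since in each case nearby datasets should give nearby matrices. We therefore ask: *how many of the excess states can be removed if the controller matrices must depend continuously on the data?*

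The closest earlier result concerns models. Hazewinkel [8] showed that minimal realizations cannot be chosen continuously when $m,p\ge2$, because the state spaces form a nontrivial vector bundle; see also [9]. This does not bound the order of a controller, which need not contain a model of the plant or have a prescribed transfer matrix. To our knowledge, the question above has not been studied. Our contributions are as follows, with $k:=\min(m,p)$.

- **C1** For minimal plants of known order and noise-free exciting data, exactly $nk$ states are needed by a continuous design whose LQG cost is bounded in terms of the optimal cost. With $nk$ states, the optimum itself is attained. For the robustness margin, the least order lies between $\lfloor n/2\rfloor k$ and $nk$.
- **C2** In the same setting, continuous stabilization with no performance requirement needs at least $rk$ states whenever $r(r+1)\le n$. For $m=p=n$ this grows like $n^{3/2}$, so no order linear in $n+m+p$ suffices.

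The upper bounds combine [2] with classical tools. The lower bounds are the main novelty.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the $H_2$ and $H_\infty$ norms. The pseudoinverse of $X$ is $X^+$.

## II. Problem Statement

The plant is
$$\dot x=Ax+Bu,\qquad y=Cx, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and transfer matrix $G$. Only $n,m,p$ are known.

**Assumption 1.** *The realization $(A,B,C)$ is minimal.*

A dataset $\mathcal E$ is a trajectory $(u,y)$ of (1) on a fixed interval $[0,t_{\tt D}]$, with piecewise continuous input and arbitrary initial state. Let $\mathscr D$ be the set of datasets, from all such plants, that satisfy the excitation condition of Assumption 2 below. We give $\mathscr D$ the $L^2$ topology. Lemma 1 will show that each $\mathcal E\in\mathscr D$ determines its transfer matrix $G_{\mathcal E}$.

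A controller of order $d$ has the form
$$\dot x_c=A_cx_c+B_cy,\qquad u=C_cx_c+D_cy,\qquad x_c\in\mathbb R^d. \tag{2}$$
It is *stabilizing* if the closed-loop matrix is Hurwitz. Denote its transfer matrix by $K$, and let $Q:=K(I-GK)^{-1}$.

To measure performance, perturb the plant to $\dot x=Ax+B(u+e_u)$, $y=Cx+e_y$, and define
$$J_2:=\|(e_y,e_u)\mapsto(Cx,u)\|_2,\qquad J_\infty:=\left\|\begin{bmatrix}I+GQ\\ Q\end{bmatrix}\begin{bmatrix}I&G\end{bmatrix}\right\|_\infty. \tag{3}$$
Here $J_2^2$ is the LQG cost, which is infinite unless $D_c=0$, and $1/J_\infty$ is the normalized coprime factor stability margin [10]. Since $Q$ maps $e_y$ to $u$,
$$J_\nu\ge\|Q\|_\nu,\qquad \nu\in\{2,\infty\}. \tag{4}$$
Let $J_\nu^\star(G)$ be the infimum of $J_\nu$ over stabilizing controllers of all orders.

**Definition 1.** *A continuous design of order $d$ is a continuous map $\kappa:\mathcal E\mapsto(A_c,B_c,C_c,D_c)$ on $\mathscr D$ such that $\kappa(\mathcal E)$ has order $d$ and stabilizes the plant that generated $\mathcal E$. It is $J_\nu$-uniform if, for every $c>0$,*
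$$\sup\{J_\nu(G_{\mathcal E},\kappa(\mathcal E)):\ \mathcal E\in\mathscr D,\ J_\nu^\star(G_{\mathcal E})\le c\}<\infty .$$

Uniformity is a weak requirement. It holds whenever $J_\nu\le\varphi(J_\nu^\star)$ for some increasing function $\varphi$, however fast $\varphi$ grows.

**Problem 1.** *Find the least order $d_0$ of a continuous design, and the least order $d_\nu$ of a $J_\nu$-uniform continuous design, for $\nu\in\{2,\infty\}$.*

## III. A Continuous Design of Order $nk$

### A. Kreisselmeier's Filter and the Data Gramian

Fix a diagonal $F\in\mathbb R^{n\times n}$ with distinct negative diagonal entries. Following [2], compute
$$\dot M=FM+\begin{bmatrix}y^\top\otimes I_n&u^\top\otimes I_n\end{bmatrix},\qquad M(0)=0, \tag{5}$$
and set
$$\chi(t):=e^{Ft}\operatorname{col}(1,\dots,1),\qquad z:=\operatorname{col}(\chi,\operatorname{vec}M),\qquad \mathcal Z:=\int_0^{t_{\tt D}}zz^\top\,\mathrm dt.$$
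Then $\dot z=F_ez+B_eu+L_ey$ with known matrices $F_e,B_e,L_e$.

By [2, Lemma 3 and Eqs. (26)–(30)], there is a matrix $C_e$, depending on the plant and on $x(0)$, such that $y=C_ez$. Moreover, with $A_e:=F_e+L_eC_e$, the triple $(A_e,B_e,C_e)$ realizes $G$. Let $\mathcal R$ be the reachability matrix of $(A_e,B_e)$. We use the first of the two excitation conditions of [2].

**Assumption 2.** $\operatorname{Im}\mathcal R\subseteq\operatorname{Im}\mathcal Z$.

The dimension counts in the next lemma appear, for related filters, in [5], [6]. We include a proof because continuity requires them for every plant and initial state.

**Lemma 1.** *Under Assumption 1, the following hold.*

1. *Assumption 2 is equivalent to $\operatorname{rank}\mathcal Z=n(m+2)$.*
2. *On $\mathscr D$, the Markov parameters $H_j:=CA^jB$ are continuous functions of the data, given by*
$$H_j=\hat C(F_e+L_e\hat C)^jB_e,\qquad \hat C:=\Big(\int_0^{t_{\tt D}}yz^\top\mathrm dt\Big)\mathcal Z^+. \tag{6}$$
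3. *There is an input $u^\circ$ for which Assumption 2 holds for every plant and initial state.*

*Proof.* 1) Let $f(s):=\det(sI-F)$, extend $u$ by zero beyond $t_{\tt D}$, and partition $\eta=\operatorname{col}(\eta_\chi,\eta_M)$ like $z$. The Laplace transform of $\eta_M^\top\operatorname{vec}M$ is $(\alpha\hat u+\beta\hat y)/f$, where $\alpha,\beta$ are polynomial rows of degree less than $n$. The linear map $\eta_M\mapsto(\alpha,\beta)$ is onto, and $\eta^\top\mathcal R=0$ if and only if $\alpha+\beta G=0$.

Write $\beta(s)=\sum_j\beta_js^j$ and divide:
$$\beta(s)C=\rho(s)(sI-A)+\rho_0,\qquad \rho_0=\sum_{j<n}\beta_jCA^j,\qquad \deg\rho<n-1.$$
By controllability, $\alpha+\beta G=0$ if and only if $\rho_0=0$ and $\alpha=-\rho B$. By observability, these are $n+nm$ independent conditions on $\eta_M$.

When they hold, the transform of $\eta_M^\top\operatorname{vec}M$ is $\rho(s)x(0)/f(s)$. There is then exactly one $\eta_\chi$ for which $\eta^\top z\equiv0$ on $[0,t_{\tt D}]$. Hence $\operatorname{Ker}\mathcal Z\cap\operatorname{Ker}\mathcal R^\top$ has codimension $n(m+2)$. Assumption 2 says precisely that this intersection equals $\operatorname{Ker}\mathcal Z$.

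2) The matrix $\hat C=C_e\mathcal Z\mathcal Z^+$ agrees with $C_e$ on $\operatorname{Im}\mathcal R$. This subspace is $A_e$-invariant and contains $\operatorname{Im}B_e$, which gives (6). The two integrals are continuous in the data, and the pseudoinverse is continuous on matrices of fixed rank.

3) Let $n_z:=\dim z$ and $u_a^\circ(t):=t^{an_z}$ for $a=1,\dots,m$. Suppose that $\eta^\top z\equiv0$. Applying $\det(\frac{\mathrm d}{\mathrm dt}I-A_e)$ gives
$$\eta^\top\operatorname{adj}\big(\tfrac{\mathrm d}{\mathrm dt}I-A_e\big)B_eu^\circ\equiv0.$$
The derivatives of the $u_a^\circ$ of orders $0,\dots,n_z-1$ are nonzero monomials of distinct degrees. Thus $\eta^\top\operatorname{adj}(sI-A_e)B_e=0$, that is, $\eta^\top\mathcal R=0$. ∎

### B. Controller Synthesis

The Ho–Kalman construction [11] would now choose a basis of an $n$-dimensional subspace, which cannot be done continuously in general. We keep the ambient space instead and assign stable dynamics to the orthogonal complement. This is the familiar device of completing a vector bundle to a trivial one.

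---

**Algorithm 1** (Continuous data-driven design)

**Input:** $\mathcal E\in\mathscr D$, $\nu\in\{2,\infty\}$, and $\varepsilon>0$.

1. *Filtering.* Compute (5), (6), and the block Hankel matrices $\mathcal H:=[H_{i+j}]$ and $\mathcal H':=[H_{i+j+1}]$, with $0\le i,j<n$.
2. *Realization.* If $m\le p$, let $\Pi:=\mathcal H^+\mathcal H$ and $\bar A:=\mathcal H^+\mathcal H'-(I-\Pi)$. Let $\bar B$ be the first $m$ columns of $\Pi$, and $\bar C$ the first $p$ rows of $\mathcal H$. If $p<m$, apply this construction to the $H_j^\top$ and take the dual system.
3. *Riccati equations.* Find the stabilizing solutions of
$$\begin{aligned}\bar A^\top X+X\bar A-X\bar B\bar B^\top X+\bar C^\top\bar C&=0,\\ \bar AY+Y\bar A^\top-Y\bar C^\top\bar CY+\bar B\bar B^\top&=0.\end{aligned} \tag{7}$$
4. *Scaling.* If $\nu=2$, set $S:=I$. Otherwise, set $\gamma:=(1+\varepsilon)\sqrt{1+\lambda_{\max}(YX)}$ and $S:=\gamma^2[(\gamma^2-1)I-YX]^{-1}$.

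**Output:** $B_c=SY\bar C^\top$, $\ C_c=-\bar B^\top X$, $\ D_c=0$, $\ A_c=\bar A+\bar BC_c-B_c\bar C$.

---

We use two classical facts about Steps 3–4 applied to a minimal realization $(A,B,C)$. For $\nu=2$, they give the LQG controller [12, Ch. 14], which attains
$$(J_2^\star)^2=\operatorname{tr}(B^\top XB)+\operatorname{tr}(B^\top XYXB). \tag{8}$$
For $\nu=\infty$, they give a stabilizing controller with $J_\infty\le\gamma$, and $J_\infty^\star=\sqrt{1+\lambda_{\max}(YX)}$ [10].

**Lemma 2.** *Algorithm 1 is a continuous design of order $nk$. It achieves $J_2=J_2^\star$ if $\nu=2$, and $J_\infty\le(1+\varepsilon)J_\infty^\star$ if $\nu=\infty$.*

*Proof.* Let $m\le p$. Write $\mathcal H=\mathcal O\mathcal C$ and $\mathcal H'=\mathcal OA\mathcal C$, where $\mathcal O$ and $\mathcal C$ are the observability and controllability matrices. Choose plant coordinates with $\mathcal C\mathcal C^\top=I_n$. Then $\mathcal H^+=\mathcal C^\top\mathcal O^+$, and
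$$\bar A=\mathcal C^\top A\mathcal C-(I-\mathcal C^\top\mathcal C),\qquad \bar B=\mathcal C^\top B,\qquad \bar C=C\mathcal C.$$
So $(\bar A,\bar B,\bar C)$ is orthogonally similar to the plant together with $nk-n$ decoupled states at $-1$. By duality, the same holds if $p<m$.

In these coordinates, $X$ and $Y$ are the solutions for the plant, bordered by zeros. The output is therefore the classical controller together with decoupled stable states. This proves stability and the performance claims.

Step 2 is continuous by Lemma 1 and because $\operatorname{rank}\mathcal H=n$. Step 3 is continuous by the implicit function theorem: at a stabilizing solution, the derivative of each Riccati map is an invertible Lyapunov operator. Step 4 is continuous because $\gamma^2-1>\lambda_{\max}(YX)$. ∎

**Remark 1.** Deleting the decoupled states gives a design of order $n$ with the same performance, provided continuity is abandoned.

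## IV. Obstructions for Families of Plants

### A. Vector Bundles

In this section $m=p=k$. A *family of plants* over a compact manifold $\Theta$ consists of a real vector bundle $E$ and continuous bundle maps $A,B,C$ that form a minimal realization on each fiber $E_\theta$. A *family of controllers* consists of matrices (2) that are continuous on $\Theta$ and stabilize the corresponding plants. Thus the controller state lives in the trivial bundle, written $\mathbb R^d$.

We recall the following facts about the total Stiefel–Whitney class $w=1+w_1+w_2+\cdots$, which is an invertible element of the mod 2 cohomology ring [13].

- One has $w(V\oplus W)=w(V)w(W)$, $\ w(\mathbb R^d)=1$, and $w_j(V)=0$ for $j>\operatorname{rank}V$.
- For real line bundles, $w_1(\ell\otimes\ell')=w_1(\ell)+w_1(\ell')$.
- The tautological line over $\mathbb{RP}^{k-1}$ has $w=1+a$. The tautological line over $\mathbb{CP}^{k-1}$, viewed as a real plane bundle, has $w=1+b$. The Möbius bundle over a circle has $w=1+t$. The degrees of $a,b,t$ are $1,2,1$.
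- The cohomology of a product of these spaces is generated by the corresponding classes, subject only to the relations $a^k=0$, $b^k=0$, $t^2=0$.

We use the same symbol for a bundle and its pullback to a product.

### B. Parity Interlacing for Families

If a plant has a single pole between two consecutive nonnegative real blocking zeros, every stabilizing controller has a real pole in that interval [14]. The next lemma shows that each such interval can cost a continuous family $k$ states, and that these costs add. It also allows the zeros to be approximate.

Fix $0\le\sigma_1<\dots<\sigma_r<\sigma_{r+1}=\infty$. Let $g_1,\dots,g_r$ be real, strictly proper scalar transfer functions with simple real poles, no two sharing a pole. Suppose that $g_i$ has exactly one pole in $[0,\infty)$, and that this pole lies in $(\sigma_i,\sigma_{i+1})$. For unit vectors $\theta_i\in\mathbb R^k$, let
$$G_\theta(s):=\sum_{i=1}^r g_i(s)\,\theta_i\theta_i^\top,\qquad \theta\in\Theta:=(\mathbb{RP}^{k-1})^r. \tag{9}$$
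Write $g_i=\sum_jc_{ij}/(s-\lambda_{ij})$ with $c_{ij}\ne0$, and let $\ell_i$ be the line bundle with fiber $\mathbb R\theta_i$. A realization of (9) is
$$\dot x_{ij}=\lambda_{ij}x_{ij}+\theta_i\theta_i^\top u,\qquad y=\sum_{i,j}c_{ij}x_{ij},\qquad x_{ij}\in\ell_i .$$
It is minimal because the poles are distinct. Its bundle $E$ contains one copy of $\ell_i$ for each pole of $g_i$.

**Lemma 3.** *Suppose that a family of controllers of order $d$ for (9) satisfies*
$$\|G_\theta(\sigma_i)\|\,\|Q_\theta(\sigma_i)\|<1\qquad\text{for all }\theta\in\Theta,\ i\le r. \tag{10}$$
*Then $d\ge rk$.*

*Proof.* *Step 1: opening the loop.* For $\tau\in[0,1]$, define on $E\oplus\mathbb R^d$
$$\mathcal A_\tau:=\begin{bmatrix}A+\tau^2BD_cC&\tau BC_c\\ \tau B_cC&A_c\end{bmatrix}.$$
Then $\mathcal A_1$ is Hurwitz and $\mathcal A_0=A\oplus A_c$. We have
$$\det(sI-\mathcal A_\tau)=\det(sI-A)\det(sI-A_c)\det(I-\tau^2GK)$$
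and $I-\tau^2GK=(I+(1-\tau^2)GQ)(I-GK)$. Hence, as rational functions,
$$\det(sI-\mathcal A_\tau)=\det(sI-\mathcal A_1)\det\big(I+(1-\tau^2)G(s)Q(s)\big).$$
By (10), none of $\sigma_1,\dots,\sigma_r$ is an eigenvalue of $\mathcal A_\tau$. By compactness, we may replace $\sigma_{r+1}$ with a finite number larger than the spectral radius of $\mathcal A_\tau$ for all $(\theta,\tau)$.

*Step 2: one bundle for each interval.* Let $\mathbb S_i$ be the circle obtained by identifying the endpoints of $[\sigma_i,\sigma_{i+1}]$. Let $N$ be an endomorphism of a bundle $W$ over $\Theta$ with no eigenvalue at either endpoint. Define a bundle $W[N]$ over $\mathbb S_i\times\Theta$ from $[\sigma_i,\sigma_{i+1}]\times W$ by the gluing
$$\big(\sigma_i,(\sigma_iI-N)\xi\big)\sim\big(\sigma_{i+1},(\sigma_{i+1}I-N)\xi\big),\qquad \xi\in W.$$
This construction has three properties.

- (a) The formula $(s,\xi)\mapsto(s,(sI-N)\xi)$ defines a bundle map $W\to W[N]$. It is an isomorphism if $N$ has no eigenvalue in the interval.
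- (b) The construction respects direct sums. A homotopy of $N$ that avoids eigenvalues at the endpoints gives a homotopy of gluing maps, and so preserves the isomorphism class.
- (c) If $W$ is a line bundle and $N$ is a constant inside the interval, the gluing factor is negative. Then $W[N]$ is $W$ tensored with the Möbius bundle.

Put $V_i:=\mathbb R^d[A_c]$. Step 1, (a), and (b) give
$$E[A]\oplus V_i\cong(E\oplus\mathbb R^d)[\mathcal A_1]\cong E\oplus\mathbb R^d.$$
By (a) and (c), $E[A]$ is obtained from $E$ by tensoring one copy of $\ell_i$ with the Möbius bundle. Let $a_i:=w_1(\ell_i)$, and let $t_i$ be the degree-one class of $\mathbb S_i$. Canceling the classes of the other summands yields $(1+a_i+t_i)\,w(V_i)=1+a_i$. Since $t_i^2=0$ and $a_i^k=0$,
$$w(V_i)=1+t_i(1+a_i+\dots+a_i^{k-1}). \tag{11}$$

*Step 3: combining the intervals.* Over $\mathbb S_1\times\dots\times\mathbb S_r\times\Theta$, property (a) gives a bundle map $\mathbb R^{rd}\to V_1\oplus\dots\oplus V_r\oplus\mathbb R^d$, namely
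$$(\xi_1,\dots,\xi_r)\mapsto\Big((s_1I-A_c)\xi_1,\ \dots,\ (s_rI-A_c)\xi_r,\ \sum_i\xi_i\Big).$$
This map is injective on every fiber. Indeed, for an element of its kernel, each nonzero $\xi_i$ is an eigenvector of $A_c$ with eigenvalue in the open interval $(\sigma_i,\sigma_{i+1})$. Eigenvectors for distinct eigenvalues cannot sum to zero.

The orthogonal complement of the image is thus a bundle of rank $d$ with total class $\prod_iw(V_i)$. By (11), the component of this class in degree $rk$ is $\prod_it_ia_i^{k-1}\ne0$. Therefore $d\ge rk$. ∎

### C. Aliased Unstable Modes

For the LQG cost, we use plants whose modes all look alike when sampled with a short period $h\in(0,1]$.

For $1\le j\le\lfloor n/2\rfloor$, let $\theta_j\in\mathbb C^k$ be a unit vector and let $x_j\in\mathbb C\theta_j$. If $n$ is odd, also include $j=0$, with a unit vector $\theta_0\in\mathbb R^k$ and $x_0\in\mathbb R\theta_0$. Consider
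$$\dot x_j=\Big(1+\frac{2\pi\mathrm i\,j}{h}\Big)x_j+\theta_j\theta_j^*u,\qquad y=\sum_j\operatorname{Re}x_j. \tag{12}$$
Here $\Theta=(\mathbb{CP}^{k-1})^{\lfloor n/2\rfloor}$, with an additional factor $\mathbb{RP}^{k-1}$ if $n$ is odd. The bundle $E$ is the sum of the tautological lines and has real rank $n$. With the inner product $\sum_j\operatorname{Re}(x_j^*x_j')$,
$$A=I+\Omega,\qquad\Omega^\top=-\Omega,\qquad e^{\Omega h}=I,\qquad B=C^\top,\qquad\|C\|^2\le n. \tag{13}$$

**Lemma 4.** *The plants (12) are minimal, and $J_2^\star(G_\theta)$ is bounded by a constant that depends only on $n$.*

*Proof.* Orthogonality of distinct harmonics gives $\int_0^h|Ce^{\pm\Omega t}v|^2\mathrm dt\ge\frac h2|v|^2$. Let
$$W:=\int_0^\infty e^{-At}BB^\top e^{-A^\top t}\,\mathrm dt.$$
Splitting the integral into periods, and using $h\le1$, we obtain
$$\frac1{13}I\preceq\frac{h}{2(e^{2h}-1)}I\preceq W\preceq\frac n2I.$$
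In particular, the plant is controllable.

Since $AW+WA^\top=BB^\top$, the feedback $u=-B^\top W^{-1}x$ yields the closed-loop matrix $-WA^\top W^{-1}$. Its solutions satisfy $|x(t)|\le7ne^{-t}|x(0)|$. Thus $\int_0^\infty(|y|^2+|u|^2)\,\mathrm dt\le c_n|x(0)|^2$, where $c_n$ depends only on $n$. By optimality, the plant's Riccati solution satisfies $X\preceq c_nI$.

The dual plant has the same form, with $-\Omega$ in place of $\Omega$. This gives observability and $Y\preceq c_nI$. The claim follows from (8). ∎

We next show that a controller with moderate cost determines an embedding of the entire plant state space into its own.

**Lemma 5.** *Suppose that a family of controllers of order $d$ for (12) satisfies $1+n\|Q_\theta\|_2\le\Gamma$ for all $\theta$, where $16\Gamma^4\sqrt h<1$. Then $d\ge nk$.*

*Proof.* Let $\mathcal A$ be the closed-loop matrix, and define
$$P=\begin{bmatrix}P_{11}&P_{21}^\top\\P_{21}&P_{22}\end{bmatrix}:=\int_0^\infty e^{\mathcal A^\top t}\begin{bmatrix}I&0\\0&0\end{bmatrix}e^{\mathcal At}\,\mathrm dt\succeq0.$$
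As the unique solution of a Lyapunov equation, $P$ is continuous in $\theta$. We claim that the bundle map $P_{21}:E\to\mathbb R^d$ is injective.

Let $\xi=(x,x_c)$ be the closed-loop solution starting from $(v,0)$, where $|v|=1$. Finiteness of $\|Q\|_2$ forces $D_c=0$, and $u$ is the convolution of the impulse response of $Q$ with $Ce^{At}v$. By (13) and the Cauchy–Schwarz inequality, $|u(t)|\le\|Q\|_2\sqrt{nt}\,e^t$. Variation of constants then gives
$$|x(t)-e^{At}v|\le\Gamma e^tt^{3/2}. \tag{14}$$
In particular, $|x(t)|\ge1/2$ for $0\le t\le1/(2\Gamma)$.

With $\Phi(s):=(sI-A)^{-1}$, the Laplace transform of $x$ is $\Phi v+\Phi BQC\Phi v$. On the imaginary axis, $\|\Phi\|\le1$ and $\frac1{2\pi}\int|\Phi(\mathrm i\omega)v|^2\mathrm d\omega=\frac12$. Parseval's identity therefore gives $\|x\|_{L^2}\le1+n\|Q\|_2\le\Gamma$. Since $v^\top P_{11}v=\|x\|_{L^2}^2$, we conclude that
$$\frac1{8\Gamma}I\preceq P_{11}\preceq\Gamma^2I. \tag{15}$$

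Suppose now that $P_{21}v=0$. The function $\xi^\top P\xi$ is nonincreasing in time, so the Cauchy–Schwarz inequality for $P$ yields
$$v^\top P_{11}x(h)=\xi(0)^\top P\xi(h)\le\xi(0)^\top P\xi(0)=v^\top P_{11}v.$$
On the other hand, $e^{Ah}=e^hI$, so (14) and (15) give
$$v^\top P_{11}x(h)\ge e^h\big(v^\top P_{11}v-\Gamma^3h^{3/2}\big).$$
Combining these inequalities with $1-e^{-h}\ge h/2$, we find
$$\frac h{16\Gamma}\le(1-e^{-h})\,v^\top P_{11}v\le\Gamma^3h^{3/2}.$$
This contradicts $16\Gamma^4\sqrt h<1$ and proves the claim.

Consequently $E\oplus E'\cong\mathbb R^d$ for a bundle $E'$ of rank $d-n$, and
$$w(E')=w(E)^{-1}=(1+a_0)^{-1}\prod_{j\ge1}(1+b_j)^{-1},$$
where the factor involving $a_0$ is present only for odd $n$. With the same convention, the component of degree $n(k-1)$ is $a_0^{k-1}\prod_jb_j^{k-1}\ne0$. Hence $d-n\ge n(k-1)$. ∎

## V. The Least Order of a Continuous Design

We need one further published result, due to Glover [15]. Suppose that $G$ has no imaginary-axis poles and has a nonzero antistable part $G_u$. Then the infimum of $\|Q\|_\infty$ over stabilizing controllers is the reciprocal of the smallest Hankel singular value of $G_u(-s)$.

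We can now state the main result.

**Theorem 1.** *Consider all plants of order $n$ satisfying Assumption 1, with noise-free data satisfying Assumption 2. Let $k=\min(m,p)$, and let $r_n$ be the largest integer with $r_n(r_n+1)\le n$. Then the orders in Problem 1 satisfy*
$$d_2=nk,\qquad \lfloor n/2\rfloor\,k\le d_\infty\le nk,\qquad r_nk\le d_0\le nk.$$

*Proof.* The upper bounds follow from Lemma 2. For the lower bounds, let $\kappa$ be a continuous design of order $d$.

*Reduction to families.* Take a family of $k\times k$ plants of order $n$, and pad it with zero inputs or outputs to size $p\times m$. Padding does not increase $J_\nu^\star$, since controllers can be padded in the same way and $J_\infty\ge1$.

Apply the input $u^\circ$ of Lemma 1 from $x(0)=0$. The resulting dataset belongs to $\mathscr D$. It does not depend on a choice of basis in $E_\theta$, and local trivializations show that it is continuous in $\theta$. Composing with $\kappa$ and discarding the padded channels gives a family of controllers of order $d$. Its $Q_\theta$ is a submatrix of the original one, so (4) still applies.

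*Stabilization.* Let $r:=r_n$, which we may assume is positive. In (9), take $\sigma_i:=i$ and
$$g_i(s):=\frac{(s-1)(s-2)\cdots(s-r)}{(s-i-\frac12)\,f_i(s)}.$$
Choose the $f_i$ pairwise coprime, with simple negative real roots, such that $\deg f_i\ge r$ and $\sum_i(1+\deg f_i)=n$. This is possible because $r(r+1)\le n$. Since $G_\theta(\sigma_i)=0$, every family of controllers satisfies (10). Lemma 3 gives $d\ge rk$.

*Robustness margin.* Let $\kappa$ be $J_\infty$-uniform and let $r:=\lfloor n/2\rfloor$, again assumed positive. For $\omega\ge4r$, take
$$\sigma_i:=\omega^{2i-1},\qquad g_i(s):=\frac{\omega^{2i}}{s-\omega^{2i}}+\frac{\omega^{2i}}{s+\omega^{2i}}=\frac{2\omega^{2i}s}{s^2-\omega^{4i}}.$$
These functions satisfy $|g_j(\sigma_i)|\le2/(\omega-\omega^{-1})\le3/\omega$, and $|g_j|\le1$ on the imaginary axis. If $n$ is odd, add $\omega^{-1}/(s+1)$ to $g_1$. The plants then have order $n$, and
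$$\|G_\theta(\sigma_i)\|\le\frac{3r+1}\omega,\qquad\sup_{\operatorname{Re}s=0}\|G_\theta(s)\|\le r+1. \tag{16}$$

The antistable part is realized by $A_u=\operatorname{diag}(\omega^{2i})$ and $B_u=C_u^\top=\operatorname{col}(\omega^i\theta_i^\top)$. Both Gramians of its reflection have entries
$$\frac{\omega^{i+j}\,\theta_i^\top\theta_j}{\omega^{2i}+\omega^{2j}}.$$
The diagonal entries equal $1/2$, and the others have modulus at most $1/\omega$. All Hankel singular values are therefore at least $1/4$, so by Glover's theorem some stabilizing controller has $\|Q\|_\infty\le5$.

By (3) and (16), $J_\infty^\star(G_\theta)$ is thus bounded independently of $\theta$ and $\omega$. Uniformity and (4) now bound $\|Q_\theta\|_\infty$ for the controllers produced by $\kappa$, also independently of $\theta$ and $\omega$. Since $\|Q_\theta(\sigma_i)\|\le\|Q_\theta\|_\infty$, (16) implies (10) for large $\omega$. Lemma 3 gives $d\ge rk$.

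*LQG cost.* Let $\kappa$ be $J_2$-uniform, and use the family (12). By Lemma 4, uniformity, and (4), there is a constant $\Gamma$ such that $1+n\|Q_\theta\|_2\le\Gamma$ for all $\theta$ and all $h\in(0,1]$. Choose $h<(16\Gamma^4)^{-2}$. Lemma 5 gives $d\ge nk$. ∎

**Remark 2.** The lower bounds assume no filter or observer structure. They cover any design method, including [2] followed by model reduction, as long as the overall map is continuous. Their proofs also apply to a designer who is given $G$ exactly, so richer experiments do not help.

**Remark 3.** Theorem 1 concerns controller *matrices* and a single design for *all* minimal plants. Near any one plant, $n$ states suffice continuously. A hybrid scheme can also use $n$ states by switching between coordinate charts and resetting its state.

## VI. An Illustrative Example

Let $n=2$, $m=p=k$, and
$$G_\theta(s)=\frac{s}{s^2-1}\,\theta\theta^\top,\qquad\theta\in\mathbb R^k,\quad|\theta|=1.$$
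The first-order controller
$$\dot x_c=x_c+\theta^\top y,\qquad u=-8\theta x_c-4y$$
gives the closed-loop polynomial $(s+1)^3$. However, the data determine $\theta$ only up to sign, and for $k\ge2$ no continuous choice of sign exists. The controller
$$\dot\xi=(2\theta\theta^\top-I)\xi+y,\qquad u=-8\xi-4y,\qquad\xi\in\mathbb R^k,$$
depends only on $\theta\theta^\top$ and also places every eigenvalue at $-1$. It attains the bound of Lemma 3 with $r=1$ and $\sigma_1=0$.

In this case the bound can be checked directly. If $B_c\theta=0$, the closed-loop polynomial has a factor $s^2-\delta s-1$ with $\delta=\theta^\top D_c\theta$, which is never Hurwitz. For any family of controllers, $\theta\mapsto B_c\theta$ is therefore an odd, nowhere vanishing map from the unit sphere of $\mathbb R^k$ to $\mathbb R^d$. The Borsuk–Ulam theorem gives $d\ge k$.

The table evaluates Theorem 1 for the dimensions of the example in [2] and for a larger plant.

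| $(n,m,p)$ | Order in [2] | $d_2$ (exact) | Lower bound on $d_\infty$ | Lower bound on $d_0$ |
|---|---|---|---|---|
| $(3,2,2)$ | 36 | 6 | 2 | 2 |
| $(12,8,8)$ | 2304 | 96 | 48 | 24 |

## VII. Concluding Remarks

Part of the redundancy of filter-based data-driven control is unavoidable when the controller matrices must depend continuously on the data. For minimal plants of known order and noise-free exciting data, the $n^2(m+p)$ states of Kreisselmeier's filter can be replaced by $n\min(m,p)$ states with optimal LQG performance. No smaller continuous design has an LQG cost bounded in terms of the optimal one.

Two gaps remain. For the robustness margin, the bounds differ by a factor that tends to two as $n$ grows. For stabilization alone, they differ by a factor of order $\sqrt n$, and the lower bound exceeds $n$ only when $\min(m,p)$ is larger than about $\sqrt n$. We have not determined $d_0$ or $d_\infty$ exactly.

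## References

[1] A. Bosso, M. Borghesi, A. Iannelli, G. Notarstefano, and A. R. Teel, "Data-driven control of continuous-time LTI systems via non-minimal realizations," arXiv:2505.22505, 2025.

[2] H. Gao, A. Bosso, L. Wang, D. Saussié, and B. Yi, "Input–output data-driven stabilization of continuous-time linear MIMO systems," arXiv:2511.06524, 2025.

[3] G. Kreisselmeier, "The generation of adaptive law structures for globally convergent adaptive observers," *IEEE Trans. Autom. Control*, vol. 24, pp. 510–513, 1979.

[4] W. Li, B. Yi, P. J. Antsaklis, and H. Lin, "Data-driven linear quadratic control using output-feedback via non-minimal realization," arXiv:2605.16752, 2026.

[5] J. Xie, Y.-H. Ni, Y. Yang, and B. Xu, "Data-enabled policy and value iteration for continuous-time linear quadratic output feedback control," arXiv:2603.14386, 2026.

[6] Q. Chen, M. Liu, L. Wang, Z. Lin, and M. Fu, "Reinforcement learning-based output feedback LQR for continuous-time MIMO systems," arXiv:2608.11750, 2026.

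[7] Q. Chen, M. Liu, L. Wang, Z. Lin, and M. Fu, "A new approach of state parametrization for data-driven output feedback LQR," arXiv:2612.30533, 2026.

[8] M. Hazewinkel, "Moduli and canonical forms for linear dynamical systems II: The topological case," *Math. Systems Theory*, vol. 10, pp. 363–385, 1977.

[9] D. F. Delchamps, "Global structure of families of multivariable linear systems with an application to identification," *Math. Systems Theory*, vol. 18, pp. 329–380, 1985.

[10] D. C. McFarlane and K. Glover, *Robust Controller Design Using Normalized Coprime Factor Plant Descriptions*. Springer, 1990.

[11] B. L. Ho and R. E. Kalman, "Effective construction of linear state-variable models from input/output functions," *Regelungstechnik*, vol. 14, pp. 545–548, 1966.

[12] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[13] J. W. Milnor and J. D. Stasheff, *Characteristic Classes*. Princeton University Press, 1974.

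[14] D. C. Youla, J. J. Bongiorno, and C. N. Lu, "Single-loop feedback-stabilization of linear multivariable dynamical plants," *Automatica*, vol. 10, pp. 159–173, 1974.

[15] K. Glover, "Robust stabilization of linear multivariable systems: Relations to approximation," *Int. J. Control*, vol. 43, pp. 741–766, 1986.
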